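# The Worst Case of Memory in Interval Markov Chain Abstractions of Linear-Gaussian Systems with Convex Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-dependent *interval Markov chain* (IMC) abstractions tighten their intervals by conditioning on the last $\ell$ visited cells. For a linear-Gaussian system with matrix $A$, isotropic noise level $\sigma$, and coarse cells, van Zutphen et al. guarantee tightening by a factor $\|A\|^\ell$. We determine how far this guarantee can be improved for convex cells. For every $A$ and $\ell$, we find the exact worst-case sensitivity of the conditioned state to the oldest remembered state. If $A$ has no eigenvalue on the unit circle, the rate $\|A\|$ can be replaced by $(\Gamma-1)/(\Gamma+1)<1$, where $\Gamma$ is the peak gain of $(zI+A)(zI-A)^{-1}$. Uniform grids of cubes show that this rate is optimal when the peak lies at $z=\pm1$, and in all cases for two independent copies of the system. For cell diameter $d\ge\sigma$ and arbitrary $A$, the worst-case ambiguity decays with a time constant $O(d^2/\sigma^2)$, uniformly in $A$ and in the dimension. If the peak lies at $z=\pm1$ and $\Gamma\ge5$, the worst time constant is $\min\{\Gamma,d^2/\sigma^2\}$ up to absolute constants. In particular, planar systems with $A^2=0$ can be, up to a constant factor, the slowest of all.

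## 1 Introduction

Verifying an autonomous system under random disturbances often requires replacing its continuous dynamics by a finite model. *Interval Markov chains* (IMCs) [1] do so soundly, by enclosing the costs and transition probabilities of each cell in intervals. Building on the memory-dependent Markov models of Banse et al. [2], van Zutphen et al. [3] recently showed that these intervals tighten when the abstract state also records the $\ell$ previous cells.

Each remembered step multiplies the number of abstract states by the number of cells, so the rate of tightening matters. In [3], it is measured by the *remaining distributional ambiguity* $\Delta_\ell$. For linear-Gaussian dynamics with matrix $A$, noise covariance $\sigma^2I$, and a grid with cell diameter $d$, Proposition 4.6 of [3] rests on the estimate

$$\Delta_\ell\le \kappa^\ell d,\qquad \kappa=\min\{\|A\|,\chi\},\qquad \chi:=\frac{\|A\|d^2}{4\sigma^2}. \tag{1}$$

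On coarse grids ($d\ge2\sigma$), where long memories are most affordable, this gives $\kappa=\|A\|$. The estimate then says nothing about unstable systems, or about stable systems with $\|A\|\ge1$. One might hope to replace the norm by the spectral radius, which governs how fast the unconditioned process forgets. We show that this is impossible, and identify what can be achieved instead.

The closest earlier results concern filter stability. Whiteley [4] proves dimension-free Wasserstein contraction for linear diffusions with log-concave likelihoods. Without strong log-concavity, which cell indicators lack, the rate there is the continuous-time counterpart of $\|A\|$. The projective-metric method of Atar and Zeitouni [5] applies to every $A$. Here it gives the rate $\tanh\chi$, and hence a time constant exponential in $\|A\|d^2/\sigma^2$. For Brownian motion confined to one convex domain, the much smaller scale $d^2/\sigma^2$ is known from the fundamental gap theorem [6], which concerns self-adjoint operators. Limits of abstractions themselves have been derived for deterministic systems [7] and for interval abstractions without memory [8].

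Our contributions, all for convex cells, are as follows.

1. We find, for every $A$ and $\ell$, the optimal constant in the sensitivity estimate behind (1), over all sequences of cells (Theorem 3.1). The proof applies the localization method of Lovász and Simonovits [9, 10] to one remembered cell at a time, replacing each by a segment.
2. We derive two upper bounds on $\Delta_\ell$ (Theorem 4.3). The first has a closed-form rate $\kappa_*(A)<1$ whenever $A$ has no eigenvalue on the unit circle. The second holds for every $A$, with a rate that depends only on $d/\sigma$.
3. We construct uniform grids with matching lower bounds, both on $\Delta_\ell$ and on the robust value-function width (Theorem 4.4). They approach $\kappa_*$ for a class of matrices that includes the symmetric ones and the stable nonnegative ones, and for $A\oplus A$ whenever $\kappa_*(A)$ is defined. They also show that the exponent of the second bound is optimal up to an absolute constant for $d\ge\sigma$.

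## 2 Concrete system and rate problem

This section recalls the objects from [3] that we need and formulates the problem.

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $W_1$ for the 1-Wasserstein distance. Consider

$$x_{k+1}=Ax_k+w_k,\qquad w_k\sim\mathcal N(0,\sigma^2I_n)\ \text{i.i.d.}, \tag{2}$$

with $A\in\mathbb R^{n\times n}$ nonzero and $\sigma>0$.

A *cell* is a compact convex set with nonempty interior. A *partition* $\mathcal Y$ is a finite family of cells with disjoint interiors. As in [3], leaving their union leads to an absorbing state. A *uniform grid* partitions a box into translates of a smaller box. Since the noise is isotropic, we allow the axes of a grid to be any orthonormal basis.

**Definition 2.1 (Remaining distributional ambiguity [3]).** A *memory state* is a sequence of cells $m=(y_0,\dots,y_\ell)$. For $\xi\in y_0$, let $\mu_{\xi,m}$ be the law of $x_\ell$ given $x_0=\xi$ and $x_j\in y_j$ for $1\le j\le\ell$. Set

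$$\Delta(m):=\sup_{\xi,\zeta\in y_0}W_1(\mu_{\xi,m},\mu_{\zeta,m}),\qquad \Delta_\ell:=\max_{m\in\mathcal Y^{\ell+1}}\Delta(m).$$

For a bounded stage cost $c$, the abstraction assigns to $m$ the interval $[\underline c(m),\overline c(m)]$ spanned by $\int c\,\mathrm d\mu_{\xi,m}$ as $\xi$ ranges over $y_0$. Transition intervals are defined in the same way. Over a horizon $H$, robust dynamic programming adds the upper (lower) cost to the largest (smallest) admissible expected cost-to-go. The *robust value-function width* $D_k^{(\ell)}$ is the largest gap between the resulting upper and lower values at time $k$.

Under the Lipschitz assumptions of [3, Theorem 4.3], $D_k^{(\ell)}$ is at most a constant times $\Delta_\ell$ for $k\ge\ell$ and fixed $H-k$. In the other direction, upper values dominate lower values, so for $1$-Lipschitz $c$,

$$\min\{\Delta_\ell,D_k^{(\ell)}\}\ge\overline c(m)-\underline c(m),\qquad m\in\mathcal Y^{\ell+1},\quad \ell\le k<H. \tag{3}$$

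**Remark 2.2.** Theorems 3.1 and 4.3 also cover noise $\mathcal N(\hat w,\Sigma_w)$ with $\Sigma_w\succ0$. Subtracting the mean trajectory and multiplying by $\Sigma_w^{-1/2}$ preserves convexity of cells. The matrix becomes $\Sigma_w^{-1/2}A\Sigma_w^{1/2}$, and distances are measured in the new coordinates.

### 2.2 The rate problem

Define the *rate* of a partition and the *worst-case memory time* by

$$\rho(\mathcal Y):=\limsup_{\ell\to\infty}\Delta_\ell^{1/\ell},\qquad \ell_*(A,d):=\sup_{\mathcal Y}\frac1{\log(1/\rho(\mathcal Y))}.$$

The supremum runs over all partitions, of any region, with cell diameters at most $d$. Thus $\ell_*$ is the asymptotic number of remembered steps needed to reduce $\Delta_\ell$ by a factor $\mathrm e$. We seek bounds on these quantities from both sides. Our lower bounds take the following form.

**Definition 2.3 (Slow partition).** A partition is *$\gamma$-slow*, for $\gamma>0$, if there are a cell $y\in\mathcal Y$, a bounded $1$-Lipschitz cost $c$, and $C>0$ such that $m=(y,\dots,y)\in\mathcal Y^{\ell+1}$ satisfies $\overline c(m)-\underline c(m)\ge C\gamma^\ell$ for every $\ell\ge1$.

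By (3), both $\Delta_\ell$ and $D_k^{(\ell)}$ are then at least $C\gamma^\ell$, for one fixed partition and one fixed cost.

## 3 The optimal sensitivity constant

This section identifies the slowest sequences of cells. All proofs are in Appendix A.

For unit vectors $e_0,\dots,e_\ell\in\mathbb R^n$, put

$$a_j:=\langle e_j,Ae_{j-1}\rangle,\qquad q_j:=1+|Ae_j|^2.$$

Let $T$ be the symmetric tridiagonal $\ell\times\ell$ matrix with diagonal $(q_1,\dots,q_{\ell-1},1)$ and entries $T_{j-1,j}=-a_j$. It is positive definite, because

$$t^\top Tt=\sum_{j=1}^\ell|u_j-Au_{j-1}|^2,\qquad u_0:=0,\quad u_j:=t_je_j\ \ (j\ge1). \tag{4}$$

Define

$$K_\ell(A):=\max_{e_0,\dots,e_\ell}\frac{|a_1\cdots a_\ell|}{\det T}. \tag{5}$$

**Theorem 3.1 (Optimal sensitivity constant).** *For every $A$, $\sigma$, and $\ell\ge1$,*

$$\sup_m\ \sup_{\xi\ne\zeta\in y_0}\frac{W_1(\mu_{\xi,m},\mu_{\zeta,m})}{|\xi-\zeta|}=K_\ell(A),$$

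*where $m$ ranges over all sequences of $\ell+1$ cells, not necessarily from one partition. Moreover, $\|A^\ell\|\le K_\ell(A)\le\|A\|^\ell$. If $\|A\|\le1$, then also*

$$\sup_m\frac{\Delta(m)}{\max_j\operatorname{diam}y_j}=K_\ell(A).$$

In particular, $\Delta_\ell\le K_\ell(A)\,d$ for every partition with cell diameters at most $d$.

The supremum is approached by long, thin cells along $e_0,\dots,e_\ell$. Conditioning on these amounts to running a Kalman filter that observes, without noise, the component of $x_j$ orthogonal to $e_j$. The quotient in (5) is that filter's gain from its initial state, in direction $e_0$, to its final estimate. No sequence of convex cells is more sensitive than the worst such filter.

## 4 Bounding the memory rate

We now derive closed-form rates and show that uniform grids approach them.

### 4.1 Upper bounds

**Definition 4.1 (Memory coefficient).** The matrix $A$ is *hyperbolic* if it has no eigenvalue of modulus one. In that case, set

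$$\Gamma:=\max_{|z|=1}\bigl\|(zI+A)(zI-A)^{-1}\bigr\|,\qquad \kappa_*(A):=\frac{\Gamma-1}{\Gamma+1}. \tag{6}$$

We say that $A$ has a *real peak* if the maximum is attained at $z=1$ or $z=-1$.

For Schur-stable $A$, the number $\Gamma$ is an ordinary $H_\infty$ norm.

**Proposition 4.2 (Properties of the coefficient).** *Let $A$ be hyperbolic. Then $0<\kappa_*<1$ and*

$$\frac{\kappa_*}{1+\kappa_*^2}=\max_{v\in\mathbb C^n,\ |v|=1}\frac{|v^*Av|}{1+|Av|^2}. \tag{7}$$

*Moreover, $\kappa_*\le\max_{|v|=1}|v^*Av|\le\|A\|$, and $\kappa_*\ge\min\{|\lambda|,1/|\lambda|\}$ for each nonzero eigenvalue $\lambda$. If $A$ is symmetric, or Schur stable with nonnegative entries, then it has a real peak.*

**Theorem 4.3 (Ambiguity upper bounds).** *Let $m$ consist of $\ell+1$ cells of diameter at most $d$, and let $\chi$ be as in (1).*

*(i) If $A$ is hyperbolic and $\ell\ge2$, then*

$$\Delta(m)\le2\Gamma^2\chi\,d\,\kappa_*^{\ell-2}. \tag{8}$$

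*For Schur-stable $A$, the factor $\chi$ may be replaced by $\|A\|\sum_{k\ge0}\|A^k\|^2$.*

*(ii) For every $A$ and $\ell\ge1$,*

$$\Delta(m)\le2\chi\,d\,\exp\Bigl(-\frac{\sigma^2\ell}{18(d+\sigma)^2}\Bigr). \tag{9}$$

The rate in (8) does not depend on the cells or on the noise level. The rate in (9) does not depend on the matrix or on the dimension. On sufficiently fine grids, the rate $\chi$ in (1) is smaller than both, and we do not address its optimality.

### 4.2 Lower bounds on uniform grids

The thin cells of Theorem 3.1 may seem unrelated to a grid of cubes. However, a trajectory conditioned to stay in a distant cube is pressed against part of its boundary. We position the cube so that this part is an edge, or a two-dimensional face, along the slowest direction.

**Theorem 4.4 (Slow uniform grids).** *Let $A$ be hyperbolic.*

*(i) If $A$ has a real peak, then for every $\gamma\in(0,\kappa_*(A))$ there is a $\gamma$-slow uniform grid of cubes.*

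*(ii) Without the real-peak assumption, the same holds for the system on $\mathbb R^{2n}$ with matrix $A\oplus A$.*

*(iii) Suppose that $A$ has a real peak and $\Gamma\ge5$. For all $0<h\le\sigma\sqrt\Gamma$ and $h'>0$, there is a uniform grid with cells of size $h\times h'\times\dots\times h'$ that is $\exp(-41\sigma^2/h^2)$-slow.*

For matrices with a real peak, part (i) and (8) give

$$\sup_{\mathcal Y}\rho(\mathcal Y)=\kappa_*(A),$$

whether the supremum runs over all convex partitions or only over grids of cubes. By part (ii), $\kappa_*$ is the smallest partition-independent rate on hyperbolic matrices that, like $\|A\|$, is unchanged when two independent copies of the system run side by side. Part (iii) determines the joint dependence on the matrix and the cell size.

**Corollary 4.5 (Worst-case memory time).** *If $A$ is hyperbolic with a real peak, $\Gamma\ge5$, and $d\ge\sigma$, then*

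$$\frac1{82}\min\Bigl\{\Gamma,\frac{d^2}{\sigma^2}\Bigr\}\le\ell_*(A,d)\le72\min\Bigl\{\Gamma,\frac{d^2}{\sigma^2}\Bigr\}.$$

These lower bounds concern the worst-case quantities $\Delta_\ell$ and $D_k^{(\ell)}$ that are bounded in [3]. The slow cell may be visited rarely, so we make no corresponding claim about the expected-cost width under a given initial distribution.

## 5 Examples

**Example 5.1 (A deadbeat system that needs long memory).** For $s>0$, let

$$A=\begin{bmatrix}0&s\\0&0\end{bmatrix}.$$

Since $A^2=0$, the state $x_{k+2}$ is independent of $x_k$. The matrix is stable and nonnegative, so it has a real peak, with

$$\Gamma=\|I+2A\|=s+\sqrt{1+s^2},\qquad \kappa_*=\frac{s}{1+\sqrt{1+s^2}}.$$

At $s=1$, the estimate (1) gives no decay on coarse grids, whereas the optimal rate is $\sqrt2-1$. As $s\to\infty$, the optimal rate tends to one, although the spectral radius is zero. Conditioning on the intermediate cells creates a dependence that the process itself does not have.

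Now fix $h\ge\sigma$ and take $2s\ge\max\{5,h^2/\sigma^2\}$. Theorem 4.4(iii) gives a grid of squares, of diameter $d=\sqrt2h$, with memory time at least $d^2/(82\sigma^2)$. By (9), no system (2) in any dimension has memory time above $72d^2/\sigma^2$.

**Example 5.2 (Expanding systems).** For $A=aI$ with $|a|>1$, the coarse-grid coefficient in (1) is $|a|$. The optimal partition-independent rate is $\kappa_*=1/|a|$, which improves as the expansion grows.

**Example 5.3 (The benchmark of [3]).** The matrix $\left[\begin{smallmatrix}0.117&0.005\\0&0.102\end{smallmatrix}\right]$ has a real peak, and $0.117\le\kappa_*\le\|A\|<0.1175$. No partition-independent rate improves on $\|A\|$ by even half a percent for this system.

## 6 Conclusions and future work

For linear-Gaussian systems with convex cells, the worst case of memory conditioning reduces to a scalar Gaussian chain. This gives the exact sensitivity constant $K_\ell(A)$, a rate $\kappa_*$ for hyperbolic matrices, and a matrix-independent memory time of order $d^2/\sigma^2$ for $d\ge\sigma$. Uniform grids show that the last two cannot be improved, in the senses given by Theorem 4.4.

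We have not determined whether $\kappa_*$ is optimal for an individual matrix without a real peak. The best constant in the exponent of (9) and the worst case over nonconvex cells also remain open.

## Appendix A. Technical results and proofs

Dividing the state by $\sigma$, we assume $\sigma=1$ throughout. We write $\operatorname{sd}$ for standard deviation and $T_{[i,j]}$ for the principal submatrix on the indices $i,\dots,j$. Empty products and determinants equal one. We use the following published results.

- **(F1) Localization** [10, Theorems 1 and 2]. Let $g_1,g_2$ be continuous on a compact convex set $y$. Suppose that both have nonnegative integrals under some log-concave probability measure on $y$. Then both have nonnegative integrals under a Dirac mass in $y$, or under a probability measure with log-affine density on a segment in $y$.
- **(F2) Brascamp–Lieb inequality** [11]. If $t$ has density proportional to $\exp(-\frac12t^\top St+b^\top t)$ on a box, with $S\succ0$, then $\operatorname{Cov}(t)\preceq S^{-1}$. In particular, $\operatorname{Var}(v^\top t)\le\beta$ whenever $(v^\top x)^2\le\beta\,x^\top Sx$ for all $x$.
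- **(F3) Log-concave variables** [12, 13]. Marginals of log-concave densities are log-concave. A real variable $t$ with log-concave density satisfies $\operatorname{Var}g(t)\le12\operatorname{Var}(t)\,\mathbb E[g'(t)^2]$ for smooth $g$.
- **(F4) Jentzsch's theorem** [14]. For an integral operator with continuous, strictly positive kernel on a compact box, the spectral radius is a positive simple eigenvalue. Its left and right eigenfunctions are continuous and strictly positive.
- **(F5) Continuity of spectra** [15]. If operators converge in norm to a compact operator, their spectra converge to its spectrum in Hausdorff distance.

We also use $\operatorname{sd}f(t)\le\operatorname{Lip}(f)\operatorname{sd}(t)$, and $\operatorname{sd}(t)\le d/2$ when $t$ lies in an interval of length $d$.

### A.1 Reduction to segments

A *needle chain* is specified by unit vectors $e_0,\dots,e_\ell$, a vector $b\in\mathbb R^\ell$, and nondegenerate compact intervals $I_1,\dots,I_\ell$. Given a parameter $t_0\in\mathbb R$, it is the random vector $t=(t_1,\dots,t_\ell)$ with density proportional to

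$$\exp\bigl(-\tfrac12t^\top Tt+b^\top t+a_1t_0t_1\bigr)\quad\text{on }I_1\times\dots\times I_\ell. \tag{10}$$

Since $T$ is tridiagonal, $t_1,\dots,t_\ell$ is a Markov chain. All supports are compact, which justifies the differentiations under the integral sign below.

**Lemma A.1 (Reduction).** *If the cells of $m$ have diameter at most $d$ and $\xi,\zeta\in y_0$, then*

$$W_1(\mu_{\xi,m},\mu_{\zeta,m})\le|\xi-\zeta|\,\sup\Bigl|\frac{\mathrm d}{\mathrm dt_0}\mathbb E[f(t_\ell)\mid t_0]\Bigr|.$$

*The supremum is over needle chains with intervals of length at most $d$, over $t_0\in\mathbb R$, and over $1$-Lipschitz $f:\mathbb R\to\mathbb R$.*

*Proof.* Let $\xi\ne\zeta$, and fix a $1$-Lipschitz $F:\mathbb R^n\to\mathbb R$. For probability measures $\nu_j$ on $y_j$, define

$$Z_{x_0}[g]:=\int g(x_\ell)\prod_{j=1}^\ell \mathrm e^{-|x_j-Ax_{j-1}|^2/2}\,\nu_j(\mathrm dx_j),\qquad \Phi(x_0):=\frac{Z_{x_0}[F]}{Z_{x_0}[1]}.$$

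Put $\alpha:=\int F\,\mathrm d\mu_{\xi,m}$ and $\beta:=\int F\,\mathrm d\mu_{\zeta,m}$. When every $\nu_j$ is uniform, the inequalities

$$Z_\xi[F-\alpha]\ge0,\qquad Z_\zeta[\beta-F]\ge0 \tag{11}$$

hold with equality.

With the other measures fixed, each left-hand side is the integral of a continuous function against $\nu_j$. Apply (F1) successively for $j=1,\dots,\ell$, keeping $\alpha$ and $\beta$ fixed. This preserves (11) and makes every $\nu_j$ a Dirac mass or a log-affine measure on a segment in $y_j$. For the new measures, $\Phi(\xi)-\Phi(\zeta)\ge\alpha-\beta$.

If some $\nu_j$ is a Dirac mass, the dependence on $x_0$ cancels in the quotient $\Phi$, so $\alpha-\beta\le0$.

Otherwise, parametrize the segments as $x_j=o_j+t_je_j$ with unit vectors $e_j$. Write $x_0=\zeta+t_0e_0$ with $e_0=(\xi-\zeta)/|\xi-\zeta|$. By (4), the normalized weight of $(t_1,\dots,t_\ell)$ has the form (10), with $b$ independent of $t_0$. Hence $\Phi(\zeta+t_0e_0)=\mathbb E[f(t_\ell)\mid t_0]$ for the $1$-Lipschitz function $f(t)=F(o_\ell+te_\ell)$. The mean-value theorem bounds $\alpha-\beta$ as claimed. Kantorovich–Rubinstein duality completes the proof. ∎

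The next lemma is a scalar version of the covariance argument in [3]. It also keeps the curvature contributed by later variables.

**Lemma A.2 (End-to-end response).** *Let $S\succ0$ be a tridiagonal $r\times r$ matrix. Let $t$ have density proportional to $\exp(-\frac12t^\top St+b^\top t+ut_1)$ on a compact box. For $1$-Lipschitz $f$,*

$$\Bigl|\frac{\mathrm d}{\mathrm du}\mathbb Ef(t_r)\Bigr|\le\frac{\prod_{j=2}^r|S_{j-1,j}|}{\det S}=|(S^{-1})_{1r}|.$$

*Proof.* Set $p_j:=\det S_{[j,r]}/\det S_{[j+1,r]}$. For $j\ge2$, the law of $(t_j,\dots,t_r)$ given $t_{j-1}$ has the form in (F2), with matrix $S_{[j,r]}$, and does not depend on $u$. Thus $\operatorname{Var}(t_j\mid t_{j-1})\le1/p_j$. For Lipschitz $g$,

$$\Bigl|\frac{\mathrm d}{\mathrm dt_{j-1}}\mathbb E[g(t_j)\mid t_{j-1}]\Bigr|=\bigl|S_{j-1,j}\operatorname{Cov}(g(t_j),t_j\mid t_{j-1})\bigr|\le\frac{|S_{j-1,j}|}{p_j}\operatorname{Lip}(g).$$

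Likewise, $|\frac{\mathrm d}{\mathrm du}\mathbb Eg(t_1)|\le\operatorname{Lip}(g)/p_1$. Compose these estimates using the Markov property, and note that $p_1\cdots p_r=\det S$. The equality is the cofactor formula. ∎

**Lemma A.3 (Response across a block).** *For a needle chain and $0\le i<j\le\ell$, let*

$$\theta_{ij}:=\frac{|a_{i+1}\cdots a_j|}{\det T_{[i+1,j-1]}}.$$

*For every continuous $f$,*

$$\Bigl|\frac{\mathrm d}{\mathrm dt_i}\mathbb E[f(t_j)\mid t_i]\Bigr|\le\theta_{ij}\operatorname{sd}(f(t_j)\mid t_i)\operatorname{sd}(t_j\mid t_i).$$

*Proof.* Fix $t_i$ and put $g(t_j):=\mathbb E[t_{i+1}\mid t_i,t_j]$. The derivative equals

$$a_{i+1}\operatorname{Cov}(f(t_j),t_{i+1}\mid t_i)=a_{i+1}\operatorname{Cov}(f(t_j),g(t_j)\mid t_i).$$

If $j=i+1$, then $g$ is the identity. Otherwise, apply Lemma A.2 to the reversed block $(t_{j-1},\dots,t_{i+1})$, conditioned on $t_i,t_j$, with $u=a_jt_j$. In both cases $|a_{i+1}|\operatorname{Lip}(g)\le\theta_{ij}$. The Cauchy–Schwarz inequality gives the claim. ∎

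### A.2 Proof of Theorem 3.1

*Upper bound.* Apply Lemma A.1, and then Lemma A.2 with $S=T$ and $u=a_1t_0$.

*Comparison with matrix norms.* For $S=T$, the numbers $p_j$ of Lemma A.2 satisfy

$$p_\ell=1,\qquad p_j=1+|Ae_j|^2-a_{j+1}^2/p_{j+1}.$$

Since $|a_{j+1}|\le|Ae_j|$, backward induction gives $p_j\ge1$. Hence $K_\ell(A)\le\|A\|^\ell$.

If $A^\ell\ne0$, choose $e_0$ with $|A^\ell e_0|=\|A^\ell\|$, and set $e_j=Ae_{j-1}/|Ae_{j-1}|$. Then every $p_j$ equals one, and the quotient in (5) equals $\|A^\ell\|$.

*Lower bound.* Take maximizing directions in (5) and the cells

$$y_j:=\{x:\ |\langle x,e_j\rangle|\le L,\ \operatorname{dist}(x,\mathbb Re_j)\le\varepsilon\},\qquad 0\le j\le\ell.$$

Start from $x_0=\pm ue_0$, with $0<u\le L$. As $\varepsilon\to0$, the conditional law of $(\langle x_j,e_j\rangle)_{j=1}^\ell$ converges to (10), with $b=0$, $I_j=[-L,L]$, and $t_0=\pm u$. This limit is $\mathcal N(\pm ug,T^{-1})$ conditioned on $[-L,L]^\ell$, where $Tg=(a_1,0,\dots,0)^\top$. The recursion for $p_j$ shows that $g_j=\prod_{i\le j}a_i/p_i$, so $|g_\ell|=K_\ell(A)$.

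Set $u=1$ and let $L\to\infty$. Conditioning changes the mean by $o(1)$. Testing with $\langle\cdot,e_\ell\rangle$ therefore gives $W_1\ge2uK_\ell(A)-o(1)$, which proves the first identity.

If $\|A\|\le1$, then $|g_j|\le1$ for all $j$. With $u=L-\sqrt L$, the Gaussian mean lies inside the box, at distance at least $\sqrt L$ from its boundary. The same estimate thus holds. The cell diameters tend to $2L$ as $\varepsilon\to0$, which proves the last identity. ∎

### A.3 Proof of Proposition 4.2

For $|z|=|v|=1$,

$$|zv\pm Av|^2=1+|Av|^2\pm2\operatorname{Re}(\bar z\,v^*Av). \tag{12}$$

Let $\omega$ be the maximum in (7). It is positive since $A\ne0$, and less than $1/2$ by hyperbolicity. Maximizing the ratio of the two expressions in (12) gives $\Gamma^2=(1+2\omega)/(1-2\omega)$. This is equivalent to (7) and gives $0<\kappa_*<1$.

The function $x/(1+x^2)$ increases on $[0,1]$ and is invariant under $x\mapsto1/x$. The upper bound on $\kappa_*$ thus follows from $|Av|\ge|v^*Av|$, and the lower bound from inserting an eigenvector.

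For symmetric $A$, the norm in (6) is the largest value of $|z+\lambda|/|z-\lambda|$ over the real eigenvalues $\lambda$. Each such quotient is maximal at $z=1$ or $z=-1$. For stable nonnegative $A$, the matrix in (6) equals $I+2\sum_{k\ge1}z^{-k}A^k$. Its entries are dominated in modulus by those at $z=1$, so its norm is largest there. ∎

### A.4 Proof of Theorem 4.3

Fix a needle chain with intervals of length at most $d$, a value of $t_0$, and a $1$-Lipschitz $f$. Write $\eta:=|\frac{\mathrm d}{\mathrm dt_0}\mathbb E[f(t_\ell)\mid t_0]|$. By Lemma A.1, it suffices to bound $d\,\eta$.

**Part (i).** Put $S:=T_{[1,\ell-1]}$. Lemma A.3 gives

$$\eta\le|a_1a_\ell|\,|(S^{-1})_{1,\ell-1}|\operatorname{Var}(t_\ell). \tag{13}$$

*Step 1. A spectral bound.* Let $Q:=\operatorname{diag}(q_1,\dots,q_{\ell-1})$ and $J:=I-Q^{-1/2}SQ^{-1/2}$. The matrix $J$ is symmetric and tridiagonal, with zero diagonal. For $v\in\mathbb R^{\ell-1}$, set $u_j:=q_j^{-1/2}v_je_j$ for $1\le j<\ell$, and $u_j:=0$ for all other integers $j$. Then

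$$v^\top(I\pm J)v=\sum_{j\in\mathbb Z}|u_j\pm Au_{j-1}|^2.$$

Parseval's identity and (6) give $I+J\preceq\Gamma^2(I-J)$. Conjugation by $\operatorname{diag}((-1)^j)$ turns $J$ into $-J$, so its spectrum is symmetric. Therefore

$$\|J\|\le\frac{\Gamma^2-1}{\Gamma^2+1}=\frac{2\kappa_*}{1+\kappa_*^2}.$$

*Step 2. Decay of the inverse.* We use the polynomial approximation argument of Demko, Moss and Smith [16]. Let $Y:=(1+\kappa_*^2)J/(2\kappa_*)$, so that $\|Y\|\le1$. The generating function of the Chebyshev polynomials $\mathsf C_k$ of the first kind gives

$$(I-J)^{-1}=\frac{1+\kappa_*^2}{1-\kappa_*^2}\Bigl(I+2\sum_{k\ge1}\kappa_*^k\,\mathsf C_k(Y)\Bigr).$$

We have $\|\mathsf C_k(Y)\|\le1$, and the $(1,\ell-1)$ entry of $\mathsf C_k(Y)$ vanishes for $k<\ell-2$. Hence

$$\bigl|((I-J)^{-1})_{1,\ell-1}\bigr|\le\frac{2(1+\kappa_*^2)\,\kappa_*^{\ell-2}}{(1-\kappa_*^2)(1-\kappa_*)}\le2\Gamma^2\kappa_*^{\ell-2}.$$

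*Step 3. Conclusion.* We have $S^{-1}=Q^{-1/2}(I-J)^{-1}Q^{-1/2}$, $|a_1|\le\|A\|$, $q_1\ge1$, and $a_\ell^2\le q_{\ell-1}$. Thus (13) yields

$$\eta\le2\Gamma^2\|A\|\kappa_*^{\ell-2}\operatorname{Var}(t_\ell).$$

The bound $\operatorname{Var}(t_\ell)\le d^2/4$ proves (8).

In the notation of (4), $t_\ell e_\ell=\sum_{j=1}^\ell A^{\ell-j}(u_j-Au_{j-1})$. Therefore $t_\ell^2\le(\sum_{k\ge0}\|A^k\|^2)\,t^\top Tt$, and (F2) gives the variant for stable $A$.

**Part (ii).** If some $a_j$ vanishes, then (10) factorizes and $\eta=0$. Otherwise put

$$s_k:=|a_{k+1}\cdots a_\ell|>0,\qquad N:=\lceil2(d+1)^2\rceil.$$

We show that every window of $4N$ indices contains a block across which standard deviations are halved.

*Step 1. A bound on $\theta_{ij}$.* In $T_{[i+1,j-1]}$, replace each diagonal entry $q_k$ by $1+a_{k+1}^2\le q_k$. Expansion along the first row and induction show that the new determinant is

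$$\sum_{k=i+1}^j(a_{k+1}\cdots a_j)^2=s_j^{-2}\sum_{k=i+1}^js_k^2.$$

The same formula makes all leading minors positive. The new matrix is thus positive definite, and its determinant is at most $\det T_{[i+1,j-1]}$. Since $|a_{i+2}\cdots a_j|=s_{i+1}/s_j$, we obtain

$$\theta_{ij}\le|a_{i+1}|\,\frac{s_{i+1}s_j}{\sum_{k=i+1}^js_k^2}. \tag{14}$$

*Step 2. Choosing a block.* We claim that any $4N$ consecutive indices contain a block $\{i+1,\dots,j\}$ for which the fraction in (14) is at most $1/N$.

Start at a smallest $s_k$ in the window and read $2N$ consecutive values towards its farther end. Divide them by that minimum and call them $b_1=1,b_2,\dots,b_{2N}$. Put $B_r:=b_1^2+\dots+b_r^2\ge r$. The fraction in (14) is invariant under scaling and reversal, so it suffices to find $r$ with $b_r/B_r\le1/N$. If there were none, then

$$\frac1{B_{r-1}}-\frac1{B_r}=\frac{b_r^2}{B_{r-1}B_r}>\frac1{N^2},\qquad N<r\le2N.$$

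Summing gives $1/B_N>1/N$, which contradicts $B_N\ge N$.

*Step 3. Contraction across the block.* Take such a block with $i\ge1$, so that $\theta_{ij}\le|a_{i+1}|/N$. By (4),

$$(t_{i+1}-a_{i+1}t_i)^2=\langle e_{i+1},u_{i+1}-Au_i\rangle^2\le t^\top Tt.$$

Hence (F2) gives $\operatorname{sd}(t_{i+1}-a_{i+1}t_i)\le1$, and so $|a_{i+1}|\operatorname{sd}(t_i)\le1+d/2$.

For continuous $g$, let $G(t_i):=\mathbb E[g(t_j)\mid t_i]$. Lemma A.3 and the law of total variance give

$$\mathbb E[G'(t_i)^2]\le\theta_{ij}^2\,\frac{d^2}4\operatorname{Var}g(t_j).$$

Applying (F3) to the marginal of $t_i$,

$$\operatorname{sd}G(t_i)\le\sqrt3\,d\,\theta_{ij}\operatorname{sd}(t_i)\operatorname{sd}g(t_j)\le\frac{\sqrt3\,d(d+2)}{2N}\operatorname{sd}g(t_j)\le\tfrac12\operatorname{sd}g(t_j).$$

*Step 4. Conclusion.* The set $\{2,\dots,\ell\}$ contains $\lfloor(\ell-1)/(4N)\rfloor\ge\ell/(4N)-1$ disjoint windows. Each contributes a factor $1/2$, and conditional expectations between the blocks do not increase standard deviations. By the Markov property,

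$$\eta=\bigl|a_1\operatorname{Cov}(t_1,\mathbb E[f(t_\ell)\mid t_1])\bigr|\le\|A\|\,\frac{d^2}4\,2^{1-\ell/(4N)}.$$

Finally, $4N\le12(d+1)^2$ and $(\log2)/12>1/18$, which proves (9). ∎

### A.5 Proof of Theorem 4.4

Define

$$q(v):=|v|^2+|Av|^2,\qquad k(v,v'):=\exp\bigl(-\tfrac14q(v)+\langle v',Av\rangle-\tfrac14q(v')\bigr).$$

Let $E$ be spanned by the first $r$ vectors of an orthonormal basis. Let $\mathcal K_h$ be the integral operator with kernel $k$ on $L^2([-h/2,h/2]^r)$, where the cube is viewed as a subset of $E$.

**Lemma A.4 (A distant box behaves like one of its faces).** *Let $I-A$ be invertible. Suppose that $\mathcal K_h$ has spectral radius $\lambda_1$ and an eigenvalue $\lambda_2\ne\lambda_1$ with $|\lambda_2|>\gamma\lambda_1$, where $\gamma>0$. Then, for every $h'>0$, there is a $\gamma$-slow uniform grid whose cells are translates of $B:=[-h/2,h/2]^r\times[0,h']^{n-r}$.*

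*Proof. Step 1. Positioning the box.* For $R>0$, let $\nu$ have its first $r$ coordinates equal to zero and all others equal to $R$. Solve $(I-A)^\top(I-A)o=\nu$, and set $y:=o+B$. On $L^2(y)$, define

$$Pf(x):=\int_y\mathrm e^{-|x'-Ax|^2/2}f(x')\,\mathrm dx'.$$

Put $b:=(I-A)o$ and $\psi(v):=\frac12\langle b+A^\top b,v\rangle+\frac14(|v|^2-|Av|^2)$. For $x=o+v$ and $x'=o+v'$, expanding the square and using $\nu=b-A^\top b$ gives

$$\mathrm e^{-|x'-Ax|^2/2}=\mathrm e^{-|b|^2/2}\,\mathrm e^{\psi(v)-\psi(v')}\,\mathrm e^{-\langle\nu,v\rangle/2}\,k(v,v')\,\mathrm e^{-\langle\nu,v'\rangle/2}.$$

Let $\omega_R$ be $\mathrm e^{-\langle\nu,v\rangle/2}$ normalized in $L^2([0,h']^{n-r})$, with $\omega_R=1$ if $r=n$. Up to a positive scalar, $P$ is similar to the operator on $L^2(B)$ with kernel $\omega_R(v)k(v,v')\omega_R(v')$.

*Step 2. Concentration on the face.* Let $\Pi$ be the orthogonal projection onto $E$, and compare this kernel with $\omega_R(v)k(\Pi v,\Pi v')\omega_R(v')$. As $R\to\infty$, the probability density $\omega_R^2$ concentrates at zero. Since $k$ is uniformly continuous on $B\times B$, the difference of the two operators tends to zero in Hilbert–Schmidt norm.

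The comparison operator is the tensor product of $\mathcal K_h$ with a rank-one orthogonal projection. For all $R$, it is therefore unitarily equivalent to one fixed compact operator, with the same nonzero spectrum as $\mathcal K_h$. By (F5), we can fix $R$ so large that $P$, with spectral radius $\Lambda$, has an eigenvalue $\lambda\ne\Lambda$ with $|\lambda|>\gamma\Lambda$.

*Step 3. The cost.* Let $F$ be an eigenfunction for $\lambda$, chosen real if $\lambda$ is real. The formula $F=\lambda^{-1}PF$ extends it to a bounded Lipschitz function on $\mathbb R^n$. Scale it so that $c:=\operatorname{Re}F$ is $1$-Lipschitz. For $m=(y,\dots,y)$,

$$\int c\,\mathrm d\mu_{\xi,m}=\frac{P^\ell c(\xi)}{P^\ell1(\xi)}=\frac{\operatorname{Re}(\lambda^\ell F(\xi))}{P^\ell1(\xi)}.$$

Comparison with the positive right eigenfunction in (F4) gives $0<P^\ell1\le C_1\Lambda^\ell$ on $y$.

Since $\lambda\ne\Lambda$, the numerator is orthogonal to the positive left eigenfunction. It therefore vanishes somewhere in $y$. Its maximum modulus on $y$ is at least $C_2|\lambda|^\ell$, with $C_2>0$ independent of $\ell$. This is immediate for real $\lambda$. For nonreal $\lambda$, the functions $\operatorname{Re}F$ and $\operatorname{Im}F$ are linearly independent on $y$, so $\min_{|z|=1}\max_y|\operatorname{Re}(zF)|>0$.

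It follows that $\overline c(m)-\underline c(m)\ge(C_2/C_1)\gamma^\ell$ for every $\ell$. Any uniform grid containing $y$ is thus $\gamma$-slow. ∎

We now verify the hypothesis of Lemma A.4 in each case of the theorem. Hyperbolicity makes $I-A$ invertible.

*Choice of the face.* We choose $E$, an orthogonal map $U:E\to E$, and $\bar q,\bar a>0$ such that, for $v,v'\in E$,

$$q(v)=\bar q|v|^2,\qquad \langle v',Av\rangle=\bar a\langle v',Uv\rangle,\qquad \bar q+2\bar a=\Gamma^2(\bar q-2\bar a). \tag{15}$$

If $A$ has a real peak, there are $z\in\{1,-1\}$ and a real unit vector $e$ with $|ze+Ae|=\Gamma|ze-Ae|$. By (12), we can take $E=\mathbb Re$, $U=z$, $\bar q=q(e)$, and $\bar a=z\langle e,Ae\rangle$.

For part (ii), identify $\mathbb R^{2n}$ with $\mathbb C^n$, on which $A\oplus A$ acts as $A$. Choose $|z|=1$ and a complex unit vector $e$ with $|ze+Ae|=\Gamma|ze-Ae|$. Maximality in $z$ and (12) force $\bar a:=\bar z\,e^*Ae$ to be real and positive. Then (15) holds on the real plane $E=\mathbb Ce$, with $\bar q=q(e)$ and $U$ equal to multiplication by $z$.

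**Parts (i) and (ii).** The last identity in (15) says that $\bar q=\bar a(\kappa_*+1/\kappa_*)>2\bar a$. Hence $k$ defines a Hilbert–Schmidt operator $\mathcal K_\infty$ on $L^2(E)$. Let

$$g_0(v):=\exp\bigl(-\tfrac14\bar a(1/\kappa_*-\kappa_*)|v|^2\bigr).$$

Completing the square gives

$$k(v,v')g_0(v')=g_0(v)\exp\Bigl(-\frac{\bar a}{2\kappa_*}|v'-\kappa_*Uv|^2\Bigr).$$

With $\lambda_1:=(2\pi\kappa_*/\bar a)^{r/2}$ and any $w\in E$, it follows that

$$\mathcal K_\infty g_0=\lambda_1g_0,\qquad \mathcal K_\infty\bigl(g_0\langle w,\cdot\rangle\bigr)=\lambda_1\kappa_*\,g_0\langle U^\top w,\cdot\rangle.$$

The first identity also holds for the adjoint, so the Schur test shows that $\lambda_1$ is the spectral radius. The second yields an eigenvalue of modulus $\kappa_*\lambda_1$, because $U$ is orthogonal.

As $h\to\infty$, the operators $\mathcal K_h$, extended by zero, converge to $\mathcal K_\infty$ in Hilbert–Schmidt norm. By (F5), the hypothesis of Lemma A.4 holds for any $\gamma<\kappa_*$ once $h$ is large. Taking $h'=h$ gives cubes.

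**Part (iii).** Here $r=1$. Put $\delta:=\bar q-2\bar a=|ze-Ae|^2$. Since $\Gamma\sqrt\delta=|ze+Ae|\le2+\sqrt\delta$ and $\Gamma\ge5$,

$$\sqrt\delta\le\frac2{\Gamma-1}\le\frac5{2\Gamma}\le\frac12,\qquad \bar a=1-\langle ze,ze-Ae\rangle\ge\frac12.$$

On $L^2([-h/2,h/2])$, let $M$ be multiplication by $\mathrm e^{-\delta t^2/4}$. Let $G$ be convolution with the density of $\mathcal N(0,1/\bar a)$, restricted to this interval. After multiplication by a positive scalar, $\mathcal K_h$ equals $MGM$, followed by the reflection $t\mapsto-t$ if $z=-1$. With this normalization, its spectral radius is at most one. On odd functions it acts as the self-adjoint operator $zMGM$.

Let $f(t):=\sin(2\pi t/h)$ on the interval, extended by zero. Then $\|f'\|_2^2=4\pi^2h^{-2}\|f\|_2^2$. Plancherel's identity and Jensen's inequality give

$$\frac{\langle f,Gf\rangle}{\|f\|_2^2}\ge\exp\Bigl(-\frac{\|f'\|_2^2}{2\bar a\|f\|_2^2}\Bigr)\ge \mathrm e^{-4\pi^2/h^2}.$$

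Also $\|M^{-1}f\|_2^2\le \mathrm e^{\delta h^2/8}\|f\|_2^2$, and $h^2\le\Gamma$ implies $\delta h^2/8\le25/(32h^2)$. The Rayleigh quotient of $MGM$ at the odd function $M^{-1}f$ is therefore at least

$$\exp\bigl(-(4\pi^2+\tfrac{25}{32})/h^2\bigr)>\mathrm e^{-41/h^2}.$$

Thus $\mathcal K_h$ has an odd eigenfunction whose eigenvalue exceeds $\mathrm e^{-41/h^2}$ in modulus. By (F4), this eigenvalue differs from the spectral radius. Lemma A.4 completes the proof. ∎

### A.6 Proof of Corollary 4.5

Since $\log(1/\kappa_*)\ge2/\Gamma$, the bound (8) gives $\ell_*\le\Gamma/2$. For $d\ge1$, the bound (9) gives $\ell_*\le18(d+1)^2\le72d^2$.

For the lower bound, apply Theorem 4.4(iii) with $h^2=\min\{\Gamma,d^2/2\}$ and $h'=h/\sqrt n$. The cells have diameter at most $\sqrt2h\le d$. By (3), $\ell_*\ge h^2/41\ge\min\{\Gamma,d^2\}/82$. ∎
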